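\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}_{\Gamma}}
\newcommand{\stepint}{\int_{t_i}^{t_{i+1}}}
\newcommand{\Xp}[1]{X^{\pi}_{t_{#1}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{The Deep Backward Scheme for the Kolmogorov Equation in a Hilbert Space Via One Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

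\begin{abstract}
We give a short proof of Castro's consistency theorem \cite{castro} for the deep backward scheme of Hur\'e, Pham and Warin \cite{HPW}, applied to a nonlinear Kolmogorov equation on a Hilbert space. At each time step we project the error equation onto the random variables that are affine in the Wiener increment. Two applications of Pythagoras' theorem then give a single recursion, which controls the errors in the solution and in its gradient together. The only result needed from stochastic calculus is the It\^o isometry. The constant is explicit, and depends only on the time horizon and on the Lipschitz constant of the nonlinearity.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix $T>0$ and two real separable Hilbert spaces $H$ and $V$. This paper concerns the numerical approximation of the Kolmogorov equation
\begin{equation}\label{eq:pde}
\left\{
\begin{aligned}
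\partial_t u+\mathcal{L}[u]+\psi(t,x,u,B^*\nabla u)&=0 &&\text{on }[0,T]\times H,\\
u(T,\cdot)&=\phi &&\text{on }H.
\end{aligned}
\right.
\end{equation}
The operator $\mathcal{L}$ is the generator of the diffusion $X$ in the system
\begin{align}
X_t&=x+\int_0^t\big(AX_s+F(s,X_s)\big)\,ds+\int_0^tB(s,X_s)\,dW_s,\label{eq:forward}\\
Y_t&=\phi(X_T)+\int_t^T\psi(s,X_s,Y_s,Z_s)\,ds-\int_t^T\ip{Z_s,\cdot}_0\,dW_s,\label{eq:backward}
\end{align}
which is driven by a $V$-valued Wiener process $W$ with covariance $Q$. For a regular solution $u$, the two problems are linked by $Y_t=u(t,X_t)$ and $Z_t=(B^*\nabla u)(t,X_t)$; see Fuhrman and Tessitore \cite{FT}.

\medskip

For $H=\R^d$, Hur\'e, Pham and Warin \cite{HPW} approximate $(Y,Z)$ by a pair of neural networks at each point of a time grid. The networks are trained backward in time to minimize the squared residual of one Euler step. Their Theorem 4.1 bounds the error of this scheme, called DBDP1, by a discretization error plus the best approximation errors of the networks. Castro \cite{castro} carried the scheme over to Hilbert spaces. His main result, \cite[Theorem 6.1]{castro}, is the corresponding error bound, which we prove again here as Theorem \ref{thm:main}.

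\medskip

The proofs in \cite{HPW,castro} have four steps. They compare $Y$ with an auxiliary Euler step, pass from that step to the network, bound the loss from above and from below, and finally recover the error in $Z$ by telescoping conditional variances. They use the martingale representation theorem, and \cite{castro} also expands the Wiener process in series. The same pattern appears in recent work on related schemes \cite{HJL}. Chassagneux, Chen and Frikha \cite{CCF} take a more modular route in finite dimension and under smoothness assumptions. They estimate separately the discretization error, the stability of the discrete scheme, and the distance from each network to its target.

\medskip

We compare the networks with $(Y,Z)$ directly. Let $P_i$ be the orthogonal projection of $L^2(\Omega)$ onto the variables that are affine in $W_{t_{i+1}}-W_{t_i}$, with coefficients known at time $t_i$. Training can change only the projected part of the residual. The error equation needs only that same part, because the orthogonal part of the error is at most the oscillation of $Z$ over the step. Since $P_i$ is a contraction, one recursion for both errors follows. No lower bound on the loss, second argument for $Z$, martingale representation or series expansion is required.

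\medskip

The ingredients have antecedents in finite dimension. Keeping the stochastic integral next to $Y$ before squaring, so that both errors appear at once, is the device of Zhang \cite{zhang} for the exact Euler scheme. The least-squares view of an Euler step is in Gobet, Lemor and Warin \cite{GLW}. The orthogonal splitting of the loss in our Step 1 is that of \cite[Step 3 of Theorem 4.1]{HPW} and \cite[Lemma 3.1]{CCF}; see also Zhao and Long \cite{ZL}. Ouyang, Xiao and Wang \cite[Theorem 1]{OXW} bound the error by the excess losses, using the method of \cite{HPW}. Wang and Wang \cite{WW} use the contractivity of the projection onto the Brownian increment to prove discrete stability for a different scheme. Our contribution is to apply the projection to Zhang's error equation, written between the continuous solution and the trained networks. This replaces the intermediate estimates by the single inequality \eqref{eq:key}, whose proof is the same in every dimension.

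\medskip

\noindent{\bf Organization of this paper.} Section \ref{sec:pre} fixes notation and computes the projection. Sections \ref{sec:system} and \ref{sec:scheme} state the hypotheses on the stochastic system and on the scheme. The theorem and its proof are in Section \ref{sec:main}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We work on a complete probability space $(\Omega,\F,\mathbb{P})$ with a filtration $(\F_t)_{t\in[0,T]}$. The symbol $\norm{\cdot}$ without a subscript is the norm of the real space $L^2(\Omega)$. The partition $\pi$ consists of the points $t_i=ih$, $0\le i\le N$, where $h=T/N$. We write $\E_i=\E(\cdot\mid\F_{t_i})$.

\subsection{Stochastic Calculus on Hilbert Spaces}

Let $Q$ be a symmetric nonnegative trace class operator on $V$, let $W$ be a $Q$-Wiener process with respect to $(\F_t)$, and put $\Delta W_i=W_{t_{i+1}}-W_{t_i}$. The space $V_0=Q^{1/2}V$ is a Hilbert space for $\ip{z,z'}_0=\ip{Q^{-1/2}z,Q^{-1/2}z'}_V$, where $Q^{-1/2}$ is the pseudo-inverse. From this definition,
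\begin{equation}\label{eq:V0}
\norm{z}_V^2\le\norm{Q}_{L(V)}\norm{z}_0^2,\qquad \ip{Qv,z}_0=\ip{v,z}_V\qquad(v\in V,\ z\in V_0).
\end{equation}
For a square integrable predictable $V_0$-valued process $\Phi$ on $(t_i,t_{i+1}]$, set
\[
I_i(\Phi)=\stepint\ip{\Phi_s,\cdot}_0\,dW_s .
\]
This integral satisfies $\E_iI_i(\Phi)=0$ and the It\^o isometry \cite[Chapter 4]{DZ}. We use the two facts in the combined form
\begin{equation}\label{eq:ito}
\norm{y+I_i(\Phi)}^2=\E|y|^2+\E\stepint\norm{\Phi_s}_0^2\,ds,\qquad y\in L^2(\F_{t_i}).
\end{equation}

\subsection{A useful lemma}

Regard $z\in L^2(\F_{t_i};V_0)$ as a process that is constant on $(t_i,t_{i+1}]$, and define
\[
S_i=\big\{\,y+I_i(z)\ :\ y\in L^2(\F_{t_i}),\ z\in L^2(\F_{t_i};V_0)\,\big\}.
\]
By \eqref{eq:ito}, $S_i$ is an isometric image of a Hilbert space, so it is a closed subspace of $L^2(\Omega)$. Let $P_i$ be the orthogonal projection onto $S_i$.

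\begin{lemma}\label{lem:proj}
For every $\xi\in L^2(\Omega)$, the variable $h^{-1}\E_i(\xi\Delta W_i)$ belongs to $L^2(\F_{t_i};V_0)$, and
\[
P_i\xi=\E_i\xi+I_i\big(h^{-1}\E_i(\xi\Delta W_i)\big).
\]
\end{lemma}

\begin{proof}
Write $P_i\xi=y+I_i(z)$, and let $\Gamma\in\F_{t_i}$ and $v\in V$. By \eqref{eq:V0} and the definition of the integral of an elementary process, $\one\ip{v,\Delta W_i}_V=I_i(\one Qv)$. This variable and $\one$ lie in $S_i$, so each has the same inner product with $\xi$ as with $P_i\xi$. Polarizing \eqref{eq:ito}, we get
\[
\E(\one\xi)=\E(\one y),\qquad
\ip{v,\E(\one\xi\Delta W_i)}_V=h\,\E\big(\one\ip{Qv,z}_0\big)=\ip{v,\E(\one hz)}_V .
\]
As $\Gamma$ and $v$ are arbitrary, $y=\E_i\xi$ and $hz=\E_i(\xi\Delta W_i)$.
\end{proof}

\section{The Forward-Backward Stochastic System}\label{sec:system}

Only the following properties of \eqref{eq:forward}--\eqref{eq:backward} enter the proof.

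\begin{assumptions}\label{ass:model}~
\begin{enumerate}
\item {\bf The solution.} The processes $X,Y,Z$ are predictable, take values in $H,\R,V_0$ respectively, and satisfy \eqref{eq:backward}. Moreover, $\E\sup_t|Y_t|^2+\E\int_0^T\norm{Z_t}_0^2\,dt<\infty$.
\item {\bf The nonlinearity.} There is $\Lambda\ge1$ such that, on $[0,T]\times H\times\R\times V_0$,
\begin{equation}\label{eq:lip}
|\psi(t,x,y,z)-\psi(t',x',y',z')|^2\le\Lambda\big(|t-t'|+\norm{x-x'}_H^2+|y-y'|^2+\norm{z-z'}_0^2\big).
\end{equation}
\end{enumerate}
\end{assumptions}

\begin{remark}
Both items hold under the hypotheses of \cite[Theorem 6.1]{castro}. The first is part of Assumptions 4.1 and 4.2 there. For the second, Assumptions 3.1 there bound the increment of $\psi$ by
\[
K\big(|t-t'|^{1/2}+\norm{x-x'}_H+|y-y'|+\norm{z-z'}_V\big)
\]
for some constant $K$. By Cauchy--Schwarz and \eqref{eq:V0}, this gives \eqref{eq:lip} with $\Lambda=1+K^2(3+\norm{Q}_{L(V)})$. We make no further use of the conditions imposed there on $A$, $F$ and $B$, or of the existence of a classical solution to \eqref{eq:pde}.
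\end{remark}

\section{Functional Numerical Scheme}\label{sec:scheme}

\subsection{The numerical scheme}

Let $\Xp{i}\in L^2(\F_{t_i};H)$, $0\le i\le N$, be an approximation of the forward process. We suppose that $\phi(X^\pi_T)\in L^2(\Omega)$, since otherwise the bound to be proved is infinite. Abbreviate $\psi_i(y,z)=\psi(t_i,\Xp{i},y,z)$. By \eqref{eq:lip}, $\psi_i$ maps $L^2(\F_{t_i})\times L^2(\F_{t_i};V_0)$ into $L^2(\F_{t_i})$.

The \emph{approximators} are maps $u_i^\theta\colon H\to\R$ and $z_i^\theta\colon H\to V_0$, indexed by $\theta\in\Theta_\eta\subset\R^\eta$ and square integrable for the law of $\Xp{i}$. The DeepOnets of \cite[Section 5]{castro} are the main example. As in \cite[Remark 3.1 and Theorem 4.1]{HPW}, the two maps have independent parameters: $\Theta_\eta$ is a product, $u_i^\theta$ depends on the first factor and $z_i^\theta$ on the second. This convention is used tacitly at the end of Step 3 in \cite{castro}. Subsection \ref{sec:comments} shows that the statement needs it, and gives the bound for shared parameters.

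The scheme starts from $\hat u_N=\phi$. For $i=N-1,\dots,0$, it forms the residual and the loss
\begin{equation}\label{eq:residual}
\begin{aligned}
R_i(y,z)&=\hat u_{i+1}(\Xp{i+1})-y-I_i(z)+h\psi_i(y,z),\\
L_i(\theta)&=\big\lVert R_i\big(u_i^\theta(\Xp{i}),z_i^\theta(\Xp{i})\big)\big\rVert^2 .
\end{aligned}
\end{equation}
It then takes a minimizer $\theta^*$ of $L_i$ on $\Theta_\eta$, assumed to exist as in \cite{castro}, and sets $(\hat u_i,\hat z_i)=(u_i^{\theta^*},z_i^{\theta^*})$. We denote the output by
\[
U_i=\hat u_i(\Xp{i}),\qquad \zeta_i=\hat z_i(\Xp{i}).
\]

\subsection{Definition of the errors}

The approximators are measured against one backward Euler step \cite{BT,zhang} started from $U_{i+1}$:
\begin{equation}\label{eq:target}
\cZ_i=h^{-1}\E_i(U_{i+1}\Delta W_i),\qquad \cV_i=\E_iU_{i+1}+h\psi_i(\cV_i,\cZ_i).
\end{equation}
Lemma \ref{lem:proj} gives $\cZ_i\in L^2(\F_{t_i};V_0)$. If $h\sqrt\Lambda<1$, the second equation determines $\cV_i$ as the fixed point of a contraction of $L^2(\F_{t_i})$. The approximation errors are
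\[
\varepsilon_i^{v,\eta}=\inf_{\theta\in\Theta_\eta}\E|\cV_i-u_i^\theta(\Xp{i})|^2,\qquad
\varepsilon_i^{z,\eta}=\inf_{\theta\in\Theta_\eta}\E\norm{\cZ_i-z_i^\theta(\Xp{i})}_0^2,
\]
and $\varepsilon^{v,\eta}$, $\varepsilon^{z,\eta}$ are their sums over $0\le i<N$. These are the quantities of \cite{castro}. There $X^\pi$ is Markov, and $\cV_i$, $\cZ_i$ are written as functions of $\Xp{i}$.

With $\overline Z_{t_i}=h^{-1}\E_i\stepint Z_s\,ds\in L^2(\F_{t_i};V_0)$, the discretization error on the $i$-th step is
\[
e_i=\E\stepint\Big(\norm{X_s-\Xp{i}}_H^2+|Y_s-Y_{t_i}|^2+\norm{Z_s-\overline Z_{t_i}}_0^2\Big)\,ds .
\]
Our last hypothesis is \cite[Assumptions 4.2]{castro}.

\begin{assumptions}\label{ass:reg}
We have $\sum_{i=0}^{N-1}e_i\le\rho(h)$ for a function $\rho\colon(0,\infty)\to(0,\infty)$ that tends to $0$ at $0$.
\end{assumptions}

\section{Main Result}\label{sec:main}

The following is \cite[Theorem 6.1]{castro}, with explicit values for the constant and for the admissible step size.

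\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:reg} hold, and let $h\le1/(18\Lambda)$. Then
\begin{equation}\label{eq:main}
\begin{aligned}
&\max_{0\le i<N}\E|Y_{t_i}-\hat u_i(\Xp{i})|^2+\sum_{i=0}^{N-1}\E\stepint\norm{Z_t-\hat z_i(\Xp{i})}_0^2\,dt\\
&\qquad\qquad\le C\Big[h+\E|\phi(X_T)-\phi(X_T^\pi)|^2+N\varepsilon^{v,\eta}+\varepsilon^{z,\eta}+\rho(h)\Big],
\end{aligned}
\end{equation}
where $C=3e^{18\Lambda T}\max\{2,T,1/T\}$.
\end{theorem}

\begin{proof}
The errors to be bounded are the finite numbers
\[
a_i=\E|Y_{t_i}-U_i|^2,\qquad b_i=\E\stepint\norm{Z_s-\zeta_i}_0^2\,ds ,
\]
and $a_N=\E|\phi(X_T)-\phi(X_T^\pi)|^2$. Let $R_i^*=R_i(U_i,\zeta_i)$ be the residual left after training.

\medskip

\noindent\textbf{Step 1:} We bound the projected residual. Let $y\in L^2(\F_{t_i})$ and $z\in L^2(\F_{t_i};V_0)$. Since $R_i(y,z)-U_{i+1}\in S_i$, the part of $R_i(y,z)$ orthogonal to $S_i$ does not depend on $(y,z)$. By Pythagoras' theorem, $(U_i,\zeta_i)$ therefore minimizes $\norm{P_iR_i(y,z)}$ among the approximators. Lemma \ref{lem:proj} and \eqref{eq:target} give $P_iU_{i+1}=\cV_i+I_i(\cZ_i)-h\psi_i(\cV_i,\cZ_i)$, so
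\[
P_iR_i(y,z)=\big[\cV_i-y+I_i(\cZ_i-z)\big]+h\big[\psi_i(y,z)-\psi_i(\cV_i,\cZ_i)\big].
\]
By \eqref{eq:ito}, the first term has norm $\delta=\big(\E|\cV_i-y|^2+h\E\norm{\cZ_i-z}_0^2\big)^{1/2}$. By \eqref{eq:lip} and $h\le1$, the second has norm at most $\sqrt{\Lambda h}\,\delta\le\delta$. Taking the infimum over the approximators yields
\begin{equation}\label{eq:training}
\norm{P_iR_i^*}^2\le4\big(\varepsilon_i^{v,\eta}+h\varepsilon_i^{z,\eta}\big).
\end{equation}

\medskip

\noindent\textbf{Step 2:} We project the error equation. Equation \eqref{eq:backward} on $[t_i,t_{i+1}]$ and the definition \eqref{eq:residual} give
\[
G_i:=Y_{t_i}-U_i+I_i(Z-\zeta_i)=(Y_{t_{i+1}}-U_{i+1})+D_i+R_i^*,
\]
where $D_i=\stepint\big[\psi(s,X_s,Y_s,Z_s)-\psi_i(U_i,\zeta_i)\big]ds$. By Cauchy--Schwarz, \eqref{eq:lip} and the inequality $|Y_s-U_i|^2\le2|Y_s-Y_{t_i}|^2+2|Y_{t_i}-U_i|^2$,
\begin{equation}\label{eq:drift}
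\norm{D_i}^2\le2\Lambda h\,(h^2+e_i+ha_i+b_i).
\end{equation}
By \eqref{eq:ito}, $\norm{G_i}^2=a_i+b_i$. Also $G_i-I_i(Z-\overline Z_{t_i})\in S_i$, so
\[
\norm{G_i-P_iG_i}^2\le\norm{I_i(Z-\overline Z_{t_i})}^2\le e_i .
\]
Since $P_i$ is a contraction, Pythagoras' theorem gives
\begin{equation}\label{eq:key}
a_i+b_i\le e_i+\norm{P_iG_i}^2\le e_i+\big(\sqrt{a_{i+1}}+\norm{D_i}+\norm{P_iR_i^*}\big)^2 .
\end{equation}

\medskip

\noindent\textbf{Step 3:} We sum over the grid. Cauchy--Schwarz with the weights $1-8\Lambda h$, $4\Lambda h$, $4\Lambda h$ reads
\[
(p+q+r)^2\le\frac{p^2}{1-8\Lambda h}+\frac{q^2+r^2}{4\Lambda h}.
\]
Apply this in \eqref{eq:key}, insert \eqref{eq:training} and \eqref{eq:drift}, and move $(ha_i+b_i)/2$ to the left:
\[
\Big(1-\frac h2\Big)a_i+\frac{b_i}2\le\frac{a_{i+1}}{1-8\Lambda h}+c_i,
\qquad c_i:=h^2+2e_i+\frac{\varepsilon_i^{v,\eta}}{h}+\varepsilon_i^{z,\eta}.
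\]
Let $\kappa=e^{18\Lambda h}$. As $9\Lambda h\le1/2$, we have $(1-h/2)(1-8\Lambda h)\ge1-9\Lambda h\ge\kappa^{-1}$, and hence
\[
a_i+\tfrac12b_i\le\kappa\,(a_{i+1}+c_i).
\]
Multiply by $\kappa^i$ and sum over $k\le i<N$. The terms $\kappa^ia_i$ telescope and $1\le\kappa^i\le\kappa^N=e^{18\Lambda T}$, so for every $k<N$,
\[
a_k+\frac12\sum_{i=k}^{N-1}b_i\le e^{18\Lambda T}\Big(a_N+Th+2\rho(h)+\frac NT\,\varepsilon^{v,\eta}+\varepsilon^{z,\eta}\Big).
\]
Thus $\max_{k<N}a_k+\sum_ib_i$ is at most three times the right-hand side, which proves \eqref{eq:main}.
\end{proof}

\subsection{Comments}\label{sec:comments}

\begin{itemize}
\item In \cite{HPW,castro}, terms of the form $\E_i(\xi\Delta W_i)$ are estimated by Cauchy--Schwarz. This costs a factor $d$ or $\operatorname{tr}Q$ and controls only the norm of $V$, whereas \eqref{eq:main} is stated in the stronger norm of $V_0$. The projection works in $V_0$ from the start. For this reason $C$ depends only on $\Lambda$ and $T$, and $\psi$ need only be Lipschitz in $z$ for $\norm{\cdot}_0$. The Markov property, the fourth moments of $X^\pi$, and the density and polynomial growth of the approximators, all assumed in \cite{castro}, were not used.

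\item Independence of the parameters was used once, to split the infimum in \eqref{eq:training}. For an arbitrary parametrization, the same proof gives \eqref{eq:main} with $N\varepsilon^{v,\eta}+\varepsilon^{z,\eta}$ replaced by
\[
\sum_{i=0}^{N-1}\inf_{\theta\in\Theta_\eta}\Big(h^{-1}\E|\cV_i-u_i^\theta(\Xp{i})|^2+\E\norm{\cZ_i-z_i^\theta(\Xp{i})}_0^2\Big).
\]
The version with separate infima is false in that generality. Take $H=V=\R$, $Q=1$, $X=X^\pi=W$, $\psi=0$ and $\phi(x)=x$, so that $Y=W$, $Z=1$ and $\rho(h)=Th$. Let $\Theta_\eta=\{0,1\}$, $u_i^\theta(x)=x+\theta$ and $z_i^\theta=\theta$. If $\hat u_{i+1}(x)=x$, then $L_i(0)=h$ and $L_i(1)=1$. So for $h<1$ the scheme selects $\theta=0$ at every step. Then $\cV_i=W_{t_i}$ and $\cZ_i=1$, and both separate infima vanish. The left side of \eqref{eq:main} equals $T$, while the bracket on the right equals $(1+T)h$.

\item Like \cite[Theorem 6.1]{castro}, Theorem \ref{thm:main} does not estimate $\varepsilon^{v,\eta}$ and $\varepsilon^{z,\eta}$ themselves. Their size is a separate question about the chosen approximators. For DeepOnets, see the universal approximation results in \cite[Section 5]{castro}.
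\end{itemize}

\end{document}
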